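# Polynomial-size deterministic equivalents for block-separable multistage recourse with a fixed number of state variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scenario tree of an investment problem with multistage stochastic operation grows exponentially with the operational horizon $T$. This paper shows that, for a fixed number $d$ of operational state variables, one linear program of polynomial size can replace the tree up to a prescribed error. We assume linear recourse, finite Markov uncertainty, investments in the right-hand sides and bounded states. Altering a state is penalised at a rate $M$, which is exact when subgradients are bounded by $M$. The program fixes the slopes of the cuts and optimises their intercepts and trial points together with the investments. We prove the following.

1. The program approximates the recourse function within $\epsilon$ for all investments at once. Its size is polynomial in the stage data, $T$, $M$, the state range and $1/\epsilon$.
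2. Consider finite-horizon capacity expansion with free disposal and polynomially bounded ramping times. If demand may be reduced by a factor $1+\epsilon$, the dependence on $M$, the state range and the additive error becomes polylogarithmic. When capacities are costly and can be scaled up freely, this gives a fully polynomial-time approximation scheme.
3. For $d\ge3$ and $\epsilon$ below an inverse polynomial in $d$, every linear program with the second guarantee needs $(1/\epsilon)^{\Omega(d)}$ inequalities on some instances.
4. Without demand reduction, finite-horizon problems with non-negative costs have polynomial-size formulations with small relative error, up to a small additive term, when $d=1$. For $d=2$, size $2^{\Omega(\sqrt T)}$ can be necessary.

The lower bounds use no complexity assumption.

## 1 Introduction

We consider investment problems

$$
\mathbf{MP}:\qquad \min_{\mathbf x\in\mathcal X}\ F(\mathbf x):=f(\mathbf x)+\sum_{i\in\mathcal I}\pi_i\,g(x_i). \tag{1}
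$$

Here $\pi_i\ge0$, and the subvector $x_i\in X\subseteq\mathbb R^n$ lists the capacities and demand levels at strategic node $i$. The recourse function $g$ is the optimal value of a multistage stochastic linear program with $x_i$ in its right-hand sides. Consecutive stages are linked by $d$ state variables, such as storage levels. We are concerned with the case where $n$ and the horizon are large and $d$ is small.

The usual deterministic equivalent has a copy of the stage problem at every node of a scenario tree, so its size is exponential in the horizon. Modellers who need a single linear program therefore tend to give the operator perfect foresight. Those who need non-anticipative operation turn to decomposition. We show that, for fixed $d$, non-anticipative operation fits into a single linear program of polynomial size.

### 1.1 Prior work

Block-separable recourse is due to Louveaux [12], and its multi-horizon form to Kaut et al. [7]. Mazzi, McKinnon and Zhang [14] let each block be a multistage problem. They solve (1) by Benders decomposition around stochastic dual dynamic programming (SDDP) [15], prove finite convergence, and list further cut sharing as future work. In their case study $d=4$, and perfect foresight understates the cost by 10.7%.

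For fixed state dimension, variants of SDDP need a number of iterations polynomial in the horizon, the Lipschitz constants and $1/\epsilon$ [9, 21]. Leclère [10] extended this to sampled forward passes. Combined with a cutting-plane method, these results solve a continuous problem (1) to additive accuracy by evaluating $g$ point by point. They do not give a small description of $g$ on all of $X$. One can treat the capacities as states, as in [17], but the exponent in these bounds then becomes $n+d$.

Linear decision rules give tractable models [1, 8], but their error cannot in general be made small. Halman and Nannicini [6] give a fully polynomial-time approximation scheme (FPTAS) for a scalar state. They also rule one out for two states when costs are given by value oracles. We know of no earlier polynomial-size formulation of $g$ with arbitrarily small error, even for $d=1$.

Our construction combines known ideas. Dynamic programming on prices underlies dual SDDP [11], and our program can be read as Manne's linear program [13] for that recursion on a finite price set. The best intercept for a given slope is computed as in the strengthened Benders cuts of [22]. Fixing facet normals to obtain a single convex program is an established device for invariant sets [18, 19]. Geometric grids are standard in approximating Pareto sets [3]. Our lower bounds rest on the theory of extended formulations [20, 5, 2], and the packing of many equations into one follows [16].

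### 1.2 Contributions

For fixed $d$ and under the assumptions of Section 2, we obtain:

1. a polynomial-size formulation of $g$ with additive error, valid for all investments (Theorem 1);
2. for the capacity expansion models of Condition 1, a formulation whose size is polylogarithmic in the penalty, at the price of a small demand reduction (Theorem 2);
3. a single linear or mixed-integer program for (1), and an FPTAS when capacities are costly and scalable and ramping times are polynomially bounded (Theorem 4).

We also show that the exponent in Theorem 2 must grow linearly with $d$ (Theorem 5). The demand reduction can be exchanged for a relative error in cost when $d=1$ (Theorem 3), but not when $d=2$ (Theorem 6).

### 1.3 Paper structure

Section 2 states the model and assumptions. Section 3 constructs the deterministic equivalent and proves additive bounds. Section 4 enhances it with a geometric price grid. Section 5 treats the full investment problem, Section 6 proves the lower bounds, and Section 7 concludes.

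## 2 Problem reformulation and assumptions

### 2.1 Problem reformulation

We describe operation by a policy graph [4] with a finite node set $\mathcal V$ and starting node $0$. Node $v$ receives a state $y\in\mathbb R^d_+$ and chooses a point of

$$
\mathcal Y_v(x):=\{(w,u)\ge0:\ A_vu\le B_vx+C_vw\}.
$$

The vector $w\in\mathbb R^d$ is a local copy of the state, and $u$ holds the decisions. A branch $j\in\mathcal J_v$ then occurs with probability $q_j$. It passes the state $E_ju$, where $E_j\ge0$, to a node $j^+$. With the remaining probability the process stops. The cost-to-go functions and the recourse function are

$$
\begin{aligned}
V_v(y)&=\min_{(w,u)\in\mathcal Y_v(x)}\Big\{M\|w-y\|_1+c_v^\top u+\sum_{j\in\mathcal J_v}q_jV_{j^+}(E_ju)\Big\},\\
g(x)&:=V_0(0).
\end{aligned}\tag{2}
$$

We suppress the dependence of $V_v$ on $x$.

To obtain the model of [14], take one node for each stage and preceding Markov state, and one branch for each outcome. The vector $u$ collects the decisions for all outcomes, and $c_v$ includes their probabilities. Constant right-hand sides use a coordinate of $x$ fixed at one, and initial stocks enter through $B_0x$. The data may differ between outcomes, so random costs and matrices are covered. Graphs with cycles describe discounted infinite horizons.

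The penalty in (2) replaces the equation $w=y$, as in [21] and in the upper envelope of [14]. Suppose the cost-to-go functions defined with $w=y$ have a subgradient in $[-M,M]^d$ at every state that a node can receive. Then $w=y$ is optimal in (2), and the penalty does not change $g$. All results below concern (2).

### 2.2 Assumptions

We assume the following throughout.

**(A1)** From every node, the expected number of nodes visited is at most $T$. We say that the horizon is *finite* if every path has at most $T$ nodes.

**(A2)** For $x\in X$, each $\mathcal Y_v(x)$ is non-empty. On this set $c_v^\top u$ is bounded below, and $\|w\|_1$ and all $\|E_ju\|_1$ are at most a finite number $Y(x)$.

Let $T_v$ be the expected number of nodes visited from $v$. The right-hand side of (2) is a contraction in the norm $\max_v\|V_v\|_\infty/T_v$ on continuous functions of $y\ge0$ with $\|y\|_1\le Y(x)$. Hence (2) has a unique solution, and $g(x)$ is the least expected cost of a non-anticipative policy.

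The minima are attained, because $(w,(E_ju)_j,c_v^\top u)$ ranges over a polyhedron that can be unbounded only upwards in its last coordinate.

A *formulation* of a function $\tilde g$ is a polyhedron $Q$ with

$$
\tilde g(x)=\inf\{\beta:\ (x,\beta,\zeta)\in Q\}.
$$

Its *size* is its number of inequalities. We write $S$ for the total number of inequalities defining the sets $\mathcal Y_v$, and $J$ for the total number of branches. Absolute values of vectors are taken entrywise, and $a^+=\max(a,0)$ for a number $a$.

## 3 Deterministic equivalent with valid bounds

### 3.1 The linear program

SDDP chooses a trial point and computes the slope of a cut. We choose the slope and leave the trial point as a variable.

Fix a finite set $P\subset[-M,M]^d$ of state prices, and let $K=|P|$. Node $v$ carries one cut $\alpha_{vp}-p^\top y$ for each $p\in P$. Define $\underline g_P(x)$ as the minimum of $\beta$ subject to

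$$
(w_{vp},u_{vp})\in\mathcal Y_v(x), \tag{3a}
$$

$$
\alpha_{vp}=p^\top w_{vp}+c_v^\top u_{vp}+\sum_{j\in\mathcal J_v}q_j\vartheta_{jp}, \tag{3b}
$$

$$
\vartheta_{jp}\ge\alpha_{j^+p'}-p'^\top E_ju_{vp}, \tag{3c}
$$

$$
\beta\ge\alpha_{0p}, \tag{3d}
$$

for all $v\in\mathcal V$, $j\in\mathcal J_v$ and $p,p'\in P$.

The prices are constants, so system (3) is jointly linear in $x$ and all its other variables. Its size is

$$
KS+K^2J+K. \tag{4}
$$

A cut through an arbitrary trial point need not be valid. The minimisation compensates for this, since lowering an intercept only relaxes (3c) and (3d).

### 3.2 Bounds

#### Valid lower bound

**Lemma 1.** *For every $P$ and every $x\in X$, we have $\underline g_P(x)\le g(x)$.*

*Proof.* Let $(w_{vp},u_{vp})$ minimise

$$
p^\top w+c_v^\top u+\sum_jq_jV_{j^+}(E_ju)
$$

over $\mathcal Y_v(x)$, and let $\alpha_{vp}$ be the minimum. Put $\vartheta_{jp}=V_{j^+}(E_ju_{vp})$ and $\beta=g(x)$. Then (3a) and (3b) hold.

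Since $p^\top(w-y)\le M\|w-y\|_1$, comparison with (2) gives $\alpha_{vp}-p^\top y\le V_v(y)$ for all $v$, $p$ and $y$. This gives (3c) and (3d). ∎

#### Valid upper bound

For $\eta,\tau\ge0$, call $P$ an *$(\eta,\tau)$-grid* if for every $p\in[-M,M]^d$ there is $p'\in P$ with

$$
p\le p'\le p+\eta|p|+\tau\mathbf 1. \tag{5}
$$

For $y\ge0$ define

$$
\begin{aligned}
\psi_\eta(w,y)&:=M\sum_{k=1}^d\big(|w_k-y_k|-\eta y_k\big)^+\\
&=\max_{p\in[-M,M]^d}\big\{p^\top w-(p+\eta|p|)^\top y\big\}.
\end{aligned}\tag{6}
$$

This is the penalty of (2), except that a relative change of up to $\eta$ in each state is free.

Given any feasible solution of (3), put

$$
L_v(y):=\max_{p\in P}\{\alpha_{vp}-p^\top y\},\qquad
H_v(u):=c_v^\top u+\sum_jq_jL_{j^+}(E_ju).
$$

Constraints (3b)–(3d) imply

$$
p^\top w_{vp}+H_v(u_{vp})\le\alpha_{vp},\qquad L_0(0)\le\beta. \tag{7}
$$

**Lemma 2.** *If $P$ is an $(\eta,\tau)$-grid, then for all $v$ and $y\ge0$,*

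$$
\min_{(w,u)\in\mathcal Y_v(x)}\{\psi_\eta(w,y)+H_v(u)\}\le L_v(y)+\tau\|y\|_1. \tag{8}
$$

*Proof.* The function $p^\top w-(p+\eta|p|)^\top y+H_v(u)$ is continuous, convex in $(w,u)$ and concave in $p$. The price box is compact. By (6) and the minimax theorem, there is $p\in[-M,M]^d$ for which the left side of (8) equals

$$
\min_{\mathcal Y_v(x)}\{p^\top w+H_v(u)\}-(p+\eta|p|)^\top y.
$$

Choose $p'$ as in (5). Because $w\ge0$ and $y\ge0$, this is at most

$$
\min_{\mathcal Y_v(x)}\{p'^\top w+H_v(u)\}-p'^\top y+\tau\|y\|_1.
$$

By (7), the last minimum is at most $\alpha_{vp'}$. ∎

The *induced policy* starts from state $0$ and chooses a minimiser in (8) at each node. It solves one linear program per stage. Write $(v_t,y_t,w_t,u_t)$, $t=1,2,\dots$, for its trajectory.

**Lemma 3.** *If $P$ is an $(\eta,\tau)$-grid, the induced policy satisfies*

$$
\mathbb E\sum_t\big(\psi_\eta(w_t,y_t)+c_{v_t}^\top u_t\big)\le\beta+\tau TY(x).
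$$

*Proof.* Let $Z_t=L_{v_t}(y_t)$ while the process runs, and $Z_t=0$ afterwards. On each history that reaches stage $t$, Lemma 2 gives

$$
\psi_\eta(w_t,y_t)+c_{v_t}^\top u_t+\mathbb E[Z_{t+1}\mid\text{history}]\le Z_t+\tau Y(x).
$$

Take expectations and sum over $t$. We have $Z_1\le\beta$ by (7), and the expected number of stages is at most $T$. The $Z_t$ are uniformly bounded and the process stops almost surely, so $\mathbb EZ_t\to0$. ∎

### 3.3 Accuracy of the deterministic equivalent

**Theorem 1.** *Assume (A1) and (A2), with $Y(x)\le Y$ on $X$. For every $\epsilon>0$ there is an explicit set $P$ with $K\le(1+2MTY/\epsilon)^d$ such that*

$$
g(x)-\epsilon\le\underline g_P(x)\le g(x)\qquad\text{for all }x\in X.
$$

*The policy induced by any feasible solution of (3) has expected cost at most $\beta+\epsilon$.*

*Proof.* Let $\tau=\epsilon/(TY)$. Let $P$ consist of the vectors with entries in $\{M,M-\tau,M-2\tau,\dots\}\cap[-M,M]$. This is a $(0,\tau)$-grid of the stated size.

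Since $\psi_0(w,y)=M\|w-y\|_1$, Lemma 3 bounds the cost of the induced policy in (2) by $\beta+\epsilon$. Hence $g(x)\le\beta+\epsilon$ for every feasible solution. Lemma 1 gives the other inequality. ∎

The number $K$ does not depend on $n$. If $M$, $Y$, the size of each stage and the error per stage $\epsilon/T$ are fixed, then (4) is linear in the horizon.

**Remark 1.** No scenario tree achieves this. Suppose the operator guesses each of $T$ fair coin tosses one stage ahead, by a number in $[0,1]$, and pays the absolute error. The expected cost is $T/2$, and (3) with $P=\{0\}$ gives this value.

At a tree node where heads has conditional probability $q$, the best guess costs $\min(q,1-q)$. This is at most half the entropy of the toss in bits. By the chain rule, any tree of toss sequences with $N$ leaves has value at most $\frac12\log_2N$. An error of at most $T/4$ therefore requires $2^{T/2}$ leaves.

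**Remark 2.** Program (3) shares cuts between investments as fully as its slopes allow. Let the horizon be finite and fix $x$. Take any cuts $\alpha'_{vp}-p^\top y$ with $p\in P$, each lying below the value of its stage problem under the successors' cuts, as SDDP cuts do. Backward induction with (7) gives $\alpha'_{vp}\le\alpha_{vp}$ for every feasible solution. So $\underline g_P(x)$ is at least the bound that these cuts prove.

## 4 Enhanced deterministic equivalent

Theorem 1 is polynomial in the value of $M$, which is large when shortages are expensive. We now reduce this to a dependence on $\log M$.

### 4.1 Geometric price grid

Let $0<\eta\le1$ and $\tau>0$, and let $k_0\ge0$ be the least integer with $M(1+\eta)^{-k_0}\le\tau$. Let $P_{\eta,\tau}$ consist of the vectors with entries in

$$
\{0\}\cup\{\pm M(1+\eta)^{-k}:\ 0\le k\le k_0\}.
$$

Since $\ln(1+\eta)\ge\eta/2$, its cardinality satisfies

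$$
K\le\big(5+4\eta^{-1}\ln(1+M/\tau)\big)^d. \tag{9}
$$

**Lemma 4.** *The set $P_{\eta,\tau}$ is an $(\eta,\tau)$-grid. If the horizon is finite and all $c_v\ge0$, every feasible solution of (3) with this grid has $L_v\ge0$, $H_v\ge0$ on $u\ge0$, and $\beta\ge0$.*

*Proof.* Any number in $[-M,M]$ lies in one of two kinds of interval. Either it lies between $0$ and a grid value of modulus at most $\tau$, or it lies between two grid values of its own sign with ratio at most $1+\eta$. Rounding upwards gives (5) in both cases.

For the zero price, (3b) and (3c) give $\alpha_{v0}\ge\sum_jq_j\alpha_{j^+0}$. Backward induction gives $\alpha_{v0}\ge0$, and the remaining claims follow. ∎

### 4.2 Capacity expansion models

Let $C_v^-$ be the entrywise negative part $\max(-C_v,0)$.

**Condition 1.** The horizon is finite and all $c_v\ge0$. Each $x=(z,\nu)\in X$ consists of capacities $z\ge0$ and demands $\nu\ge0$, with

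$$
B_vx=R_vz-D_v\nu,\qquad R_v\ge0,\quad D_v\ge0.
$$

There is $\Lambda\ge1$ such that $C_v^-w\le\Lambda R_vz$ on every $\mathcal Y_v(x)$.

The condition places no restriction on $A_v$. It covers capacity limits with random availability. It also covers demand and storage balances when surplus may be spilled. Ramping limits $|u_k-w_k|\le rz_k$ with $w_k\le z_k$ and $r\le1$ satisfy it with $\Lambda=1/r$, so $\Lambda$ measures the longest ramping time.

Reducing $\nu$ enlarges $\mathcal Y_v(x)$ without changing its recession cone. Hence $g$ remains defined at reduced demands.

**Theorem 2.** *Assume (A1), (A2) and Condition 1. Let $0<\epsilon\le1$ and $\tau>0$, and take $P=P_{\eta,\tau}$ with $\eta=\epsilon/(2T+8\Lambda)$. Then for all $x=(z,\nu)\in X$,*

$$
g\Big(z,\frac{\nu}{1+\epsilon}\Big)-\tau TY(x)\le\underline g_P(z,\nu)\le g(z,\nu).
$$

*For fixed $d$, the size of the formulation is polynomial in $S$, $J$, $T$, $\Lambda$, $1/\epsilon$ and $\ln(1+M/\tau)$.*

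*Proof.* The size follows from (4) and (9), and the right inequality is Lemma 1. For the left inequality, take a feasible solution of (3) and its induced policy. That policy changes states by a fraction $\eta$ without paying. We remove these free changes by shrinking the operation slightly at each stage.

Put

$$
\gamma_t=(1+4\Lambda\eta)^{-1}(1+\eta)^{-t},\qquad t=0,\dots,T.
$$

Since $\eta\le1/10$, we have $\gamma_t\le(1+4\eta)^{-1}\le1-\eta$. Also $1/\gamma_t\le e^{(4\Lambda+T)\eta}=e^{\epsilon/2}\le1+\epsilon$.

Let $\hat w_t$ be the entrywise projection of $y_t$ onto $[w_t/(1+\eta),\,w_t/(1-\eta)]$. An entry $y$ below its interval moves by $(w-(1+\eta)y)/(1+\eta)$. An entry above it moves by $((1-\eta)y-w)/(1-\eta)$. Comparison with (6) gives

$$
(1-\eta)M\|\hat w_t-y_t\|_1\le\psi_\eta(w_t,y_t). \tag{10}
$$

The new policy chooses

$$
\tilde w_t=\gamma_{t-1}\hat w_t,\qquad\tilde u_t=\gamma_tu_t.
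$$

It is non-anticipative, and its incoming state is $\tilde y_t=\gamma_{t-1}y_t$.

*Feasibility.* We omit the node index. The vector $h=\tilde w_t-\gamma_tw_t=\gamma_t((1+\eta)\hat w_t-w_t)$ satisfies

$$
0\le h\le\frac{2\eta}{1-\eta}\gamma_tw_t\le4\eta\gamma_tw_t.
$$

Condition 1 then gives $-Ch\le C^-h\le4\Lambda\eta\gamma_tRz$. Therefore

$$
\begin{aligned}
A\tilde u_t&\le\gamma_tRz-\gamma_tD\nu+C\tilde w_t-Ch\\
&\le\gamma_t(1+4\Lambda\eta)Rz-\gamma_tD\nu+C\tilde w_t\\
&\le Rz-D\nu/(1+\epsilon)+C\tilde w_t.
\end{aligned}
$$

So the new policy is feasible for capacities $z$ and demands $\nu/(1+\epsilon)$.

*Cost.* By (10), $\gamma_{t-1}\le1-\eta$ and $c^\top u_t\ge0$,

$$
M\|\tilde w_t-\tilde y_t\|_1+c^\top\tilde u_t\le\psi_\eta(w_t,y_t)+c^\top u_t.
$$

Lemma 3 bounds the expected total by $\beta+\tau TY(x)$. ∎

### 4.3 One state variable

For $d=1$, neither the demand reduction nor the sign conditions on the constraints are needed.

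**Theorem 3.** *Assume (A1) and (A2), with $d=1$, a finite horizon and all $c_v\ge0$. Let $0<\epsilon\le1$ and $\tau>0$, and take $P=P_{\eta,\tau}$ with $\eta=\epsilon/(2T)$. Then for all $x\in X$,*

$$
\frac{g(x)}{1+\epsilon}-\tau TY(x)\le\underline g_P(x)\le g(x).
$$

*Proof.* Fix a feasible solution of (3), write $Y=Y(x)$, and let $y\in[0,Y]$. Define

$$
G_v(y)=\min_{\mathcal Y_v(x)}\{M|w-y|+H_v(u)\},
$$

which is non-negative by Lemma 4. As in Lemma 2, there is $p\in[-M,M]$ with

$$
G_v(y)\le p(w-y)+H_v(u)\qquad\text{on }\mathcal Y_v(x). \tag{11}
$$

If $|p|\le\tau$, evaluate (11) at $(w_{v0},u_{v0})$ and use (7). This gives $G_v(y)\le L_v(y)+\tau Y$.

Otherwise $p'=\theta p\in P$ for some $\theta\in[1/(1+\eta),1]$. Multiply (11) by $\theta$, use $H_v\ge0$, and evaluate at $(w_{vp'},u_{vp'})$. This gives $\theta G_v(y)\le L_v(y)$.

In both cases $G_v(y)\le(1+\eta)L_v(y)+\tau Y$.

We claim that $V_v\le(1+\eta)^t(L_v+t\tau Y)$ on $[0,Y]$ whenever all paths from $v$ have at most $t$ nodes. If this holds with $t-1$ at all successors of $v$, then (2) gives

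$$
V_v\le(1+\eta)^{t-1}\big(G_v+(t-1)\tau Y\big)\le(1+\eta)^t(L_v+t\tau Y).
$$

The claim follows by induction. At the starting node it gives $g(x)\le(1+\epsilon)(\beta+\tau TY)$. Lemma 1 gives the other inequality. ∎

## 5 Deterministic equivalent of the investment problem

Substituting (3) into (1) gives

$$
\mathbf{DE}:\qquad\min\ f(\mathbf x)+\sum_{i\in\mathcal I}\pi_i\beta_i
\quad\text{s.t. }\mathbf x\in\mathcal X\text{ and a copy of (3) for each }(x_i,\beta_i).
$$

If $f$ is linear and $\mathcal X$ is a polyhedron, **DE** is a linear program. If some investments are integer, it is a mixed-integer program with no new integer variables. Let $F^*$ be the optimal value of **MP**, and let $\Pi=\sum_i\pi_i$.

**Theorem 4.** *Assume (A1) and (A2), and let $\hat{\mathbf x}$ be optimal for* **DE**. *The optimal value of* **DE** *is at most $F^*$, and the following hold.*

*(i) In the setting of Theorem 1, $F(\hat{\mathbf x})\le F^*+\Pi\epsilon$.*

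*(ii) In the setting of Theorem 2,*

$$
f(\hat{\mathbf x})+\sum_i\pi_i\,g\Big(\hat z_i,\frac{\hat\nu_i}{1+\epsilon}\Big)\le F^*+\tau T\sum_i\pi_iY(\hat x_i).
$$

*(iii) Assume Condition 1, rational data and fixed demands. Suppose that the remaining variables $\mathbf z$ range over a non-empty polyhedron that is closed under multiplication by numbers at least one. Suppose also that $f$ is linear in $\mathbf z$, and that $Y(x_i)\le\Gamma f(\mathbf z)$ for a given $\Gamma>0$. Then, for fixed $d$ and $0<\epsilon\le1$, a feasible plan of cost at most $(1+\epsilon)^2F^*$ can be computed in time polynomial in the input length, $\Lambda$ and $1/\epsilon$. Here $M$ and $\Gamma$ are encoded in binary.*

The assumption involving $\Gamma$ says that the capacity which holds the states is not free.

*Proof.* Lemma 1 bounds the value of **DE** by $F^*$. Parts (i) and (ii) follow by applying Theorems 1 and 2 at each $\hat x_i$ and summing.

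For (iii), use Theorem 2 with $\tau=\epsilon/(\Pi T\Gamma)$. Then **DE** is a feasible linear program of polynomial encoding length. We have $f\ge0$, and $\beta_i\ge0$ by Lemma 4. So an optimal $\hat{\mathbf z}$ exists, can be found in polynomial time, and satisfies $f(\hat{\mathbf z})\le F^*$. The last term in (ii) is therefore at most $\epsilon F^*$.

For $\kappa>0$ we have $\mathcal Y_v(\kappa x)=\kappa\mathcal Y_v(x)$, and hence $g(\kappa x)=\kappa g(x)$. The plan $(1+\epsilon)\hat{\mathbf z}$ is feasible. At the original demands, its cost is $1+\epsilon$ times the left side of (ii). ∎

## 6 Lower bounds on the size of a formulation

We now bound the size of every formulation, however it is constructed. Let $X=[0,1]^n$, and consider functions $\tilde g$ with

$$
\tfrac12\,g\Big(z,\frac{\nu}{1+\epsilon}\Big)-1\le\tilde g(z,\nu)\le g(z,\nu)\qquad\text{on }X. \tag{12}
$$

This is weaker than the guarantee of Theorem 2 with $\tau=1/(T\sup_XY)$.

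We use two results of Braun, Fiorini, Pokutta and Steurer. The *non-negative rank* of a matrix is the least number of non-negative rank-one matrices that sum to it.

**Property 1** [2, Theorem 1]. Suppose that a projection of a polyhedron with $N$ inequalities contains some given points and satisfies some given inequalities. Then the matrix of slacks of these inequalities at these points has non-negative rank at most $N+1$.

**Property 2** [2, Section 3]. Suppose that a non-negative matrix indexed by $a,b\in\{0,1\}^m$ has entry $2$ when $a^\top b=0$ and entry $1$ when $a^\top b=1$. Then its non-negative rank is $2^{\Omega(m)}$.

### 6.1 A family of operational problems

Let $\xi_1,\dots,\xi_{T_0}$ be independent and uniform on finite sets $\Omega_t$. There is one demand $\nu$, and the capacity vector $z$ has a distinguished entry $z_0$.

The data are an integer $\Delta\ge1$ and non-negative integer vectors $\delta_t(\omega)$, $\mu_t(\omega)$ and $r_t(\omega)$ for $\omega\in\Omega_t$. Define registers $s_t\in\mathbb R^k$ and a stock $e_t$, all starting at zero, by

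$$
s_t=s_{t-1}+z_0\delta_t(\xi_t),\qquad
e_t=e_{t-1}+\mu_t(\xi_t)^\top s_{t-1}+r_t(\xi_t)^\top z. \tag{13}
$$

On each path $\xi$, the final stock is a linear function $\ell_\xi(z):=e_{T_0}$.

**Lemma 5.** *There is an instance of (2) with $d=k+1$ and $T=T_0+1$ such that*

$$
g(z,\nu)=4\sum_\xi\big(\Delta\nu-\ell_\xi(z)\big)^+\qquad\text{for all }z,\nu\ge0.
$$

*It has stage-wise independent uncertainty in the right-hand sides only. It satisfies (A1), (A2) and Condition 1 with $\Lambda=1$. Its encoding length, including $M$ and a bound for $Y$ on the unit cube, is polynomial in that of the data.*

*Proof.* Choose an integer $U$ such that $e_t$ and all entries of $s_t$ are at most $U\|z\|_1$ on every path. Their coefficients are sums of products of at most two data entries, so $U$ has polynomial length. Every node has $w=(s,e)$ and the constraints $w\le U\|z\|_1\mathbf 1$.

At node $t\le T_0$, each outcome $\xi_t$ has its own variables $s'$, $e'$ and $(h_\omega)_{\omega\in\Omega_t}$. They have zero cost, the outgoing state is $(s',e')$, and the constraints are

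$$
\begin{aligned}
s'&\le s+z_0\delta_t(\xi_t), & e'&\le e+\textstyle\sum_\omega h_\omega+r_t(\xi_t)^\top z,\\
h_\omega&\le\mu_t(\omega)^\top s, & h_\omega&\le U\|z\|_1\,\mathbb 1[\omega=\xi_t].
\end{aligned}
$$

The last node has a shortage variable $h\ge\Delta\nu-e$ with unit cost $\kappa=4\prod_t|\Omega_t|$.

Only the bounds on $w$ give negative entries of $C_v$, so $\Lambda=1$. The other assumptions hold by inspection. Following (13) with $w=y$ is feasible and has the stated cost.

Conversely, one extra unit of any state raises the final stock by at most

$$
\rho=1+\sum_t\max_\omega\|\mu_t(\omega)\|_\infty.
$$

Under any policy, the stock used at the last node is thus at most $\ell_\xi(z)+\rho\sum_t\|w_t-y_t\|_1$. With $M=\kappa\rho$, the cost on path $\xi$ is at least $\kappa(\Delta\nu-\ell_\xi(z))^+$. ∎

From now on, $z$ has the entries $z_0$, $z_*$, $z_i$ for $1\le i\le m$, and $z_{ij}$ for $i<j$. For $a\in\{0,1\}^m$ put

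$$
\phi_a(z)=z_0+mz_*+\sum_i(1-a_i)z_i+2\sum_{i<j}a_ia_jz_{ij}.
$$

For $b\in\{0,1\}^m$, let $z^b$ have $z_0=1$, $z_*=1-\|b\|_1/m$, $z_i=b_i$ and $z_{ij}=b_ib_j$. Expanding the square gives

$$
\phi_a(z^b)=m+(1-a^\top b)^2. \tag{14}
$$

We say that the data *encode $m$ bits* if

$$
\ell_\xi(z)=\big(\Delta-m+m\Phi(\xi)\big)z_0+\varphi_\xi(z), \tag{15}
$$

where:

- $\Phi(\xi)$ is a non-negative integer;
- each $\varphi_\xi$ is linear with non-negative coefficients;
- the functions $\varphi_\xi$ with $\Phi(\xi)=0$ are exactly the functions $\phi_a$.

**Lemma 6.** *There are absolute constants $c_1>0$ and $m_0$ with the following property. If the data encode $m\ge m_0$ bits and $0\le\epsilon\le1/(2\Delta)$, then every formulation satisfying (12) for the instance of Lemma 5 has size at least $2^{c_1m}$.*

*Proof.* Let the formulation have size $N$, and put

$$
\mathcal Q=\{z:\ (z,1)\in X,\ z_0=1,\ \tilde g(z,1)\le0\}.
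$$

This set is a projection of a polyhedron with $N+O(m^2)$ inequalities.

We have $\ell_\xi(z^b)\ge\Delta$ on every path. This follows from (14) if $\Phi(\xi)=0$, and from $\varphi_\xi(z^b)\ge0$ if $\Phi(\xi)\ge1$. Thus $g(z^b,1)=0$ and $z^b\in\mathcal Q$.

If $z\in\mathcal Q$, then (12) gives $g(z,1/(1+\epsilon))\le2$. By Lemma 5, every path satisfies

$$
\ell_\xi(z)\ge\frac{\Delta}{1+\epsilon}-\frac12\ge\Delta-1.
$$

The paths with $\Phi(\xi)=0$ give $\phi_a(z)\ge m-1$ for all $a$.

By (14), the slack of this inequality at $z^b$ is $1+(1-a^\top b)^2$. Properties 1 and 2 give $N+O(m^2)\ge2^{\Omega(m)}$. ∎

### 6.2 The exponent must grow with the number of states

**Theorem 5.** *There are absolute constants $c_0,c>0$ such that the following holds for all $d\ge3$ and $0<\epsilon\le(c_0/d)^{12}$. There is an instance as in Lemma 5, with $d$ states and $T\le d^2$, for which every formulation satisfying (12) has size at least $(1/\epsilon)^{cd}$. Its encoding length is bounded by a polynomial in $1/\epsilon$ that does not depend on $d$.*

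*Proof.* Put

$$
k=d-1,\qquad\lambda=\big\lfloor\tfrac14\log_2(1/\epsilon)\big\rfloor,\qquad N=2^\lambda,\qquad m=k\lambda.
$$

Split $a\in\{0,1\}^m$ into $k$ blocks of $\lambda$ bits, and read each block as an integer in $\{0,\dots,N-1\}$.

For $i=1,\dots,k$, the outcome of stage $i$ announces a value $\sigma_i$ for block $i$. There is then one stage for each pair $i<j$. It announces new values $\sigma_{ij}$ and $\sigma_{ji}$ for blocks $i$ and $j$ respectively. Let

$$
\Phi(\xi)=\sum_{i\ne j}(\sigma_i-\sigma_{ij})^2.
$$

This is zero exactly when all announcements agree.

Each term of $\phi_a$ involves at most two blocks. Add it to the stock at one stage that announces those blocks, using the announced bits. This defines $\varphi_\xi$.

To generate the rest of (15), use the identity

$$
(\sigma_i-\sigma_{ij})^2+2N^2
=\sigma_i^2+2\sigma_{ij}(N-\sigma_i)+\big[\sigma_{ij}^2+2N(N-\sigma_{ij})\big].
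$$

For each ordered pair $(i,j)$, we add $mz_0$ times the right side to the stock. The first and third terms are non-negative and each depends on one outcome, so they are included in $r_t$. For the second term, stage $i$ stores $(N-\sigma_i)z_0$ in register $i$. The stage of the pair then reads this register with coefficient $2m\sigma_{ij}$.

The data therefore encode $m$ bits, with

$$
\Delta=m+2mk(k-1)N^2\le2k^3N^3\le2d^3\epsilon^{-3/4}.
$$

If $c_0\le1/2$, then $\epsilon\Delta\le2c_0^3\le1/2$. Also $m\ge\frac d{12}\log_2(1/\epsilon)$, which exceeds $m_0$ for small $c_0$. Lemma 6 gives the size bound with $c=c_1/12$.

Finally, $T=\binom d2+1$. Each stage has at most $N^2$ outcomes, and $d,N\le1/\epsilon$. This bounds the encoding length. ∎

On these instances, Theorem 2 gives a formulation of size $(1/\epsilon)^{O(d)}$. The least possible size is therefore $(1/\epsilon)^{\Theta(d)}$.

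### 6.3 Demand reduction is necessary with two states

**Theorem 6.** *For every $m\ge m_0$ there is an instance as in Lemma 5 with $d=2$, $T=\binom{m+1}2+1$, at most four outcomes per stage, and encoding length polynomial in $m$, with the following property. Every formulation with $\frac12g-1\le\tilde g\le g$ on $X$ has size at least $2^{c_1m}$.*

*Proof.* For $i\le m$, stage $i$ announces a bit $a_i$. One further stage for each pair $i<j$ announces new values $a_{ij}$ and $a_{ji}$ for bits $i$ and $j$. Define $\varphi_\xi$ as in Theorem 5.

Give the ordered pairs $i\ne j$ distinct weights $\theta_{ij}$ from $1,2,4,\dots,2^{m(m-1)-1}$, and let $W$ be their sum. The increment $\delta_t$ of the single register is $(1-a_i)\sum_{j\ne i}\theta_{ij}$ at stage $i$. At the stage of a pair it is $\theta_{ij}a_{ij}+\theta_{ji}a_{ji}$. Then $0\le\delta_t\le W$. Let

$$
\Phi(\xi)=\Big(\sum_t\delta_t-W\Big)^2=\Big(\sum_{i\ne j}\theta_{ij}(a_{ij}-a_i)\Big)^2.
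$$

A non-empty signed sum of distinct powers of two is non-zero. So $\Phi(\xi)=0$ exactly when all announcements agree. Moreover,

$$
\Phi(\xi)+(2T_0-1)W^2=\sum_{t=1}^{T_0}\Big[2\delta_t\sum_{t'<t}\delta_{t'}+\delta_t^2+2W(W-\delta_t)\Big].
$$

Take $\mu_t=2m\delta_t$, and add $m[\delta_t^2+2W(W-\delta_t)]$ to the coefficient of $z_0$ in $r_t$. The data then encode $m$ bits with $\Delta=m+m(2T_0-1)W^2$. All numbers have $O(m^2)$ bits. Apply Lemma 6 with $\epsilon=0$. ∎

Thus Theorem 3 does not extend to $d=2$. The same instances show that the size in Theorem 1 cannot be made polynomial in the input length and $\log(MTY/\epsilon)$.

## 7 Conclusions

With a fixed number of state variables, multistage linear recourse can be approximated for all investments at once by a linear program of polynomial size. The program holds one copy of each stage problem per state price, where a scenario tree holds one per history. For the capacity expansion models of Condition 1, a small demand reduction makes the size polylogarithmic in the shortage penalty. For that guarantee, the exponent must be linear in the number of states, and the demand reduction cannot be removed once there are two states.

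The exponents match only up to a constant factor, and we have not proved that the exponent in the additive bound of Theorem 1 is necessary. We report no computations. The grids required by our worst-case bounds are large even for $d=4$. Lemma 1 holds for any price set, so a natural next step is to test (3) with a small set of slopes taken from SDDP runs.
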